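# Discarding constraints almost optimally: how fast it can be done in linear programs, assuming SETH

Claude

*Autonomous unpublished manuscript*

**Abstract—** A randomized design can be made less conservative by discarding some of the sampled constraints. Any discarding rule keeps the violation probability under control, but the performance guarantee calls for optimal removal, which is expensive. A natural compromise is to discard $k$ constraints and ask only for the cost of the best removal of $k'<k$. With $d$ variables and $R=k/(k-k')$, random subsampling does this in time $R^d$ times a polynomial in the input length. We show that, under the randomized strong exponential time hypothesis (SETH), the base cannot be brought below $R^{R/(R-1)}/e\ge\max\{R/e,\sqrt R\}$, for any fixed $R>1$. The bound holds for explicitly given linear programs, even if one only has to detect an improvement over the robust design. The hard programs have $2^{\chi d}$ inequalities, with $\chi>0$ arbitrarily small. We also obtain bounds for chance constraints at a fixed violation level and for optimal removal.

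## I. INTRODUCTION

Sampling and discarding, as proposed by Campi and Garatti [1], [2], lets a designer exchange a little robustness for performance. This note studies the computing time that the exchange requires when both its robustness and its performance have to be guaranteed.

### A. Programs with discarded constraints

Consider
$$\min_{\alpha\in X}\ c^\top\alpha\quad\text{subject to: } f_i(\alpha)\le 0,\quad i=1,\dots,N,\tag{1}$$
where $X\subset\mathbb R^d$ is a bounded box and each constraint comes from one sampled plant. Let $J_k$ be the least cost of a point of $X$ that violates at most $k$ constraints.

Theorem 1 of [1] bounds the violation probability by $\gamma$ after any $k$ constraints are removed, for suitable $N$ and $k$. Theorem 2 of [1] compares the cost of optimal removal with the chance-constrained optimum at level $\gamma-\epsilon$. For optimal removal, Remark 3 of [1] quotes $O(\min\{Nd^k,Nk^d\})$ optimization problems; see also [3].

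Optimal removal is more than these theorems need. Suppose that $k$ meets the condition of the first and $k'<k$ meets that of the second. Then any removal of $k$ constraints with cost at most $J_{k'}$ has both guarantees. The room available is measured by
$$R=\frac{k}{k-k'},$$
which can be taken close to $\gamma/\epsilon$ for large samples. We ask how much time this room can save.

*Example 1 (an inequality that acts as a disjunction):* Maximize $\alpha_0\in[0,1]$ under a permanent constraint $\alpha_1/9+\alpha_2/3\ge\alpha_0$ and the removable bounds $\alpha_i\le3^a\alpha_0$, for $i=1,2$ and $a=0,1,2$. The optimum is $0$. It stays at $0$ unless we remove the two tightest bounds on $\alpha_1$ or the tightest bound on $\alpha_2$, and then it jumps to $1$. Geometrically spaced bounds, a device familiar from tropical geometry, thus let linear inequalities express logical conditions on where the removals are spent.

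### B. Earlier bounds and the present approach

Minimizing the number of violated linear inequalities is NP-hard to approximate within any constant [4], [5]. Xie and Ahmed [6] prove inapproximability for the cost of chance-constrained programs. Under the exponential time hypothesis, finding a largest feasible subsystem exactly takes time $N^{\Omega(d)}$ [7]. These results give no explicit base for the exponential growth in $d$ at a given $R$. Explicit bases are known for approximate minimization over monotone set systems, but in a membership-oracle model [8].

To our knowledge, the bound below is the first for explicit linear programs whose base is within an absolute constant of the attainable one for every $R$.

We encode a Boolean assignment in the numbers of bounds removed from the variables. The use of codes to create gaps under SETH follows [10], [11]. Our code combines superposition [12], random linear codes [13], the redistribution of symbols in [14], and lifted codes [15]. The anchor argument in its analysis comes from [16], [17]. The contribution is the reduction to constraint removal and a code for it with rate $\frac{R\ln R}{R-1}-1$ nats per variable.

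## II. COMPLEXITY RESULTS

From now on, each constraint in (1) is a finite system of rational linear inequalities, and (1) is feasible. Ties are broken lexicographically. The whole program is given to the algorithm, and $\Lambda$ is its length in bits. Algorithms may be randomized, with error probability at most $1/3$.

SETH [9] is used in its randomized form: for every $\eta>0$ there is an $h$ such that satisfiability of $h$-CNF formulas in $n$ variables cannot be decided in time $O(2^{(1-\eta)n})$. Put
$$G(R)=\frac1e\,R^{R/(R-1)}.$$

**Theorem 1:** Assume SETH. Fix $R>1$ and $1\le\Gamma<G(R)$. No algorithm with running time $\Gamma^d\Lambda^{O(1)}$ can, given (1) and integers $k'<k<N$ with $k/(k-k')\le R$, distinguish between
$$J_{k'}=-1\qquad\text{and}\qquad J_k=0.\tag{2}$$
This holds even if each constraint is a single linear inequality and the origin is feasible.

*Proof:* see Appendix D.

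*Remark 1:* In the first case of (2), removing $k'$ constraints yields a unit gain over the origin. In the second, the origin is a robust optimum and no removal of $k$ constraints gains anything. The bound therefore also applies to algorithms that recover only some positive fraction of the gain.

For comparison we record an upper bound. Repeated subsampling is a well-known method [18], [19], [20], and its analysis is a short consequence of the scenario bound [21], [22].

**Proposition 1:** Let $0\le k'<k<N$ be real numbers, $R=k/(k-k')$, $m=\lfloor(d+1)N/k\rfloor$ and $\beta\in(0,1)$. By solving $\lceil(m+1)R^{d+1}\ln(1/\beta)\rceil$ programs with $m$ constraints each, one finds, with probability at least $1-\beta$, a point that violates at most $k$ constraints and costs at most $J_{k'}$.

*Proof:* see Appendix E.

Clearly $G(R)>R/e$. Also $\ln G(R)=\int_0^1\ln(1+(R-1)p)\,dp\ge\frac12\ln R$, by concavity. Under SETH, then, no method improves the base of random subsampling by more than a factor $e$, or its exponent by more than a factor $2$.

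*Remark 2:* Theorem 1 is an asymptotic worst-case statement. Its programs have length $O(2^{\chi d})$, with $\chi>0$ as small as desired, and coefficients of $O(d\log d)$ bits. It does not address programs of length polynomial in $d$, or constraints enforced only up to a tolerance. Where the best base lies in $[G(R),R]$ remains open.

### A. Chance-constrained optimization

Give the $N$ constraints equal probabilities. Then $J_{\gamma N}$ is the chance-constrained optimum at level $\gamma$. Hardness persists when the levels are fixed in advance, for instance at 1% and 0.9%.

**Theorem 2:** Assume SETH. Fix $0<\epsilon<\gamma<1$, let
$$R_*=\frac{\ln(1-\gamma)}{\ln(1-\gamma)-\ln(1-\gamma+\epsilon)},$$
and fix $1\le\Gamma<G(R_*)$. No algorithm with running time $\Gamma^d\Lambda^{O(1)}$ distinguishes $J_{(\gamma-\epsilon)N}=-1$ from $J_{\gamma N}=0$. In particular, none finds a point with violation probability at most $\gamma$ and cost at most $J_{(\gamma-\epsilon)N}$.

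*Proof:* see Appendix D.

From $-\ln(1-\gamma+\epsilon)\ge\gamma-\epsilon$ and $\ln(1+\frac\epsilon{1-\gamma})\le\frac\epsilon{1-\gamma}$ we get $R_*\ge(1-\gamma)\gamma/\epsilon$. Under SETH, the best base for obtaining both guarantees of [1] in these programs therefore lies between $(1-\gamma)\gamma/(e\epsilon)$ and $\gamma/\epsilon$.

### B. Optimal removal

When $k'=k$, a much simpler code shows that the exponent in $Nk^d$ is asymptotically right.

**Theorem 3:** Assume SETH. For every $\eta\in(0,1)$ and $a\ge1$ there is a fixed dimension $d$ in which $J_k$ cannot be computed in time $O(k^{(1-\eta)d}\Lambda^a)$, even if each constraint is a single linear inequality.

*Proof:* see Appendix D.

## III. NUMERICAL ILLUSTRATION

Table I evaluates Theorem 2 and Proposition 1. Its first row uses the levels of the example in [1].

| $\gamma$ | $\epsilon$ | lower base $G(R_*)$, rounded down | upper base $\gamma/\epsilon$ |
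|---|---|---|---|
| 0.4 | 0.1 | 2.04 | 4 |
| 0.1 | 0.05 | 1.44 | 2 |
| 0.05 | 0.01 | 2.70 | 5 |
| 0.01 | 0.001 | 4.73 | 10 |

TABLE I. Base of the running time as a function of $d$. The lower values assume SETH.

The gap between the last two columns arises in the proof as follows. The variables are grouped into blocks. If the $k-k'$ spare removals had to be spread evenly over the blocks, Lemma 2 would store almost $\ln R$ nats per variable. They can, however, be concentrated on some blocks. We therefore store the information in layers, so that a block loses layers at most in proportion to the spare removals it receives. This lowers the rate by $1-\frac{\ln R}{R-1}$, which is less than one nat per variable.

## APPENDIX

We write $\mathbb N=\{0,1,\dots\}$ and call $|z|=\sum_iz_i$ the weight of $z$. Vectors are compared componentwise.

### A. From codes to linear programs

**Definition 1 (code):** A code with $B$ blocks of length $b$ is a map $E=(E_1,\dots,E_B):\mathbb F_2^n\to\mathbb N^D$, with $D=Bb$, of the form $E_j(x)=\Phi(F_jx)$. Here $F_j:\mathbb F_2^n\to\mathbb F_2^\mu$ is linear, and $\Phi:\mathbb F_2^\mu\to\mathbb N^b$ is a table whose entries all have weight $k'/B$. Write $w^j$ for block $j$ of a vector $w$. We say that $x$ *fits* $w$ on a set $I$ of blocks if $E_j(x)\le w^j$ for all $j\in I$.

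**Definition 2 (soundness):** Fix positive integers $h,k,r,L$ with $k\ge k'$, and let $\varphi$ be an $h$-CNF formula in $x$. Consider a set $I$ of at most $r$ blocks and a nonnegative integer vector $v$ on these blocks with $|v|\le k$. The pair $(I,v)$ is a *refutation* if there is a set of at most $L$ clauses of $\varphi$ such that every $x$ fitting $v$ on $I$ falsifies one of them.

The code is *$(h,k,r,L)$-sound* if, whenever $\varphi$ is unsatisfiable, every $w\in\mathbb N^D$ with $|w|\le k$ has a restriction that is a refutation.

**Lemma 1:** Fix $B,h,L$. From a sound code and a formula $\varphi$ one can construct a program of single linear inequalities in $d=D+1$ variables, with feasible origin, such that $J_{k'}=-1$ if $\varphi$ is satisfiable and $J_k=0$ otherwise. The construction takes time $O(W^{C})$, where $C$ is an absolute constant and
$$W=2^{\mu r}\binom{k+rb}{rb}\,kD\,n^{hL}.$$

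*Proof:* List all refutations by trying every $I$, every $v$ and every set of at most $L$ clauses. Each test involves only $(F_jx)_{j\in I}$ and at most $hL$ bits of $x$. These data range over a linear space with at most $2^{\mu r+hL}$ elements, which can be computed and enumerated.

Let $M=D+1$. Minimize $-\alpha_0$ over the box $[0,1]\times[0,M^k]^D$, subject to
$$\alpha_i\le M^a\alpha_0,\qquad i=1,\dots,D,\quad a=0,\dots,k,\tag{3}$$
and to $k+1$ copies of
$$\sum_{i\text{ in the blocks of }I}M^{-v_i-1}\alpha_i\ge\alpha_0\tag{4}$$
for each refutation $(I,v)$. The origin is feasible.

Suppose that $x$ satisfies $\varphi$. Put $z=E(x)$, $\alpha_0=1$ and $\alpha_i=M^{z_i}$. Exactly $|z|=k'$ bounds (3) are violated. The assignment $x$ fits no refutation, so each sum (4) contains an index with $z_i\ge v_i+1$. Hence (4) holds and $J_{k'}=-1$.

Suppose that $\varphi$ is unsatisfiable, that $\alpha_0>0$, and that $\alpha$ violates at most $k$ bounds (3). Let $w_i$ count the violated bounds on $\alpha_i$. Then $|w|\le k$ and $\alpha_i\le M^{w_i}\alpha_0$. Some restriction of $w$ is a refutation, and its sum (4) is at most $D\alpha_0/M<\alpha_0$. All $k+1$ copies are violated. Hence $J_k=0$. ∎

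### B. Three coding lemmas

Lengths below tend to infinity along values for which all dimensions are integers.

**Lemma 2 (one layer):** Fix integers $1\le a<K$ and a rational $\kappa>0$ with $2^\kappa<(K+1)/(K-a+1)$. There is an integer $\ell$ with the following property. In time $2^{O(b)}$ one can draw a map
$$C:\mathbb F_2^{\kappa b}\to\{z\in\mathbb N^b:|z|=ab\}$$
such that, with probability $1-o(1)$, every $w\in\mathbb N^b$ with $|w|\le Kb$ satisfies $C(u)\le w$ for at most $\ell$ inputs $u$.

*Proof:* It suffices to treat $|w|=Kb$. Put $l=(K-a)b$, and let $j(z)$ be the number of nonzero entries of $z$. Give each $z$ of weight $ab$ the mass $\binom{l+j(z)}{j(z)}^{-1}$. For $0<\xi<1$,
$$\sum_{z\le w}\xi^{|w|-|z|}(1-\xi)^{j(z)}=\prod_{i=1}^b\Big(\xi^{w_i}+(1-\xi)\sum_{t=0}^{w_i-1}\xi^t\Big)=1.$$
Keep the terms with $|z|=ab$ and integrate, using $\int_0^1\xi^l(1-\xi)^jd\xi=\big[(l+j+1)\binom{l+j}j\big]^{-1}$. The mass of the vectors below $w$ is thus at most $l+b+1$.

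By Vandermonde's identity, the total mass is
$$\sum_j\frac{\binom bj\binom{ab-1}{j-1}}{\binom{l+j}j}
=\frac{\sum_j\binom{l+b}{b-j}\binom{ab-1}{j-1}}{\binom{l+b}b}
=\frac{\binom{Kb+b-1}{b-1}}{\binom{l+b}b}
=\frac1{K+1}\prod_{i=1}^b\frac{Kb+i}{l+i}.$$
This is at least $\frac1{K+1}\big(\frac{K+1}{K-a+1}\big)^b$.

Draw the values $C(u)$ independently from the normalized masses. Enumeration does this in time $2^{O(b)}$, with negligible rounding error. For some $c_0>0$ and all large $b$, the expected number of inputs with $C(u)\le w$ is at most $2^{-c_0b}$. The probability of $\ell$ or more such inputs is then at most $2^{-c_0b\ell}$. There are at most $2^{(K+1)b}$ vectors $w$, so any $\ell>(K+1)/c_0$ works. ∎

**Lemma 3 (random linear codes, after [13]):** Fix positive integers $g,\ell$ and numbers $\rho,\eta>0$ with $\rho+\eta\le1$. Draw a uniformly random linear map $\mathbb F_2^{\rho g\sigma}\to(\mathbb F_2^\sigma)^g$. With probability $1-o(1)$ as $\sigma\to\infty$, every set $S$ of at least $(\rho+\eta)g$ indices has these properties:

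(a) The symbols in $S$ determine the input.

(b) A set of inputs whose images take at most $\ell$ values at each index of $S$ has at most $2^{\ell/\eta}$ elements.

*Proof:* A union bound over $S$ and the nonzero inputs shows that (a) fails with probability at most $2^{g-\eta g\sigma}$.

If (b) fails, the set contains $q=\lfloor\ell/\eta\rfloor+1$ linearly independent inputs. The images of $q$ fixed independent inputs are independent and uniform. At a given index, they take at most $\ell$ values with probability at most $\ell^q2^{-(q-\ell)\sigma}$. So (b) fails with probability at most
$$2^g\ell^{qg}\,2^{g\sigma[q\rho-(q-\ell)(\rho+\eta)]}\le2^g\ell^{qg}\,2^{g\sigma(\ell-q\eta)}=o(1).\qquad∎$$

The bound in (b) does not depend on $g$. This is used in Appendix C.

**Lemma 4 (lifted codes [15]):** For every $\eta>0$ there is $\theta\in(0,1)$ with the following property. Let $Q=2^f$ be large and let $s$ be a multiple of $f$. There is an explicit $\mathbb F_2$-linear space of maps $\mathbb F_Q^2\to\mathbb F_2^s$, of dimension at least $(1-\eta)Q^2s$, in which two maps that differ somewhere on a line differ at $\theta Q$ or more of its points.

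*Proof:* Choose $q\ge1$ with $(15/16)^q\le\eta$, and put $\theta=4^{-q}$. Split the top $2q$ of the $f$ binary places into $q$ adjacent pairs. Keep a monomial $X^aY^{a'}$, $0\le a,a'<Q$, if both exponents vanish in both places of some pair. At least $(1-\eta)Q^2$ monomials are kept, and they are independent as functions.

Restrict a kept monomial to a line with parameter $Z$. By Lucas' theorem, it involves only powers $Z^{i+i'}$ where the binary digits of $i$ and $i'$ are dominated by those of $a$ and $a'$. No carry reaches the upper place $o$ of the vanishing pair, so digit $o$ of $i+i'$ is zero. After reduction modulo $Z^Q-Z$, the degree is therefore at most $Q-2^o\le(1-\theta)Q$.

The $\mathbb F_Q$-span of the kept monomials thus has the required distance on lines. Take $s/f$ copies of it side by side. ∎

### C. The main code

**Proposition 2:** Fix $R>1$ and $1<\Gamma'<G(R)$. There are positive integers $A,\lambda,H,L$, with $1+A/\lambda\le R$, such that the following holds. For every $h$ and $\zeta\in(0,1)$ there are integers $B\ge1/\zeta$ and $b_0$ such that, for large multiples $b$ of $b_0$, one can draw in time $O(2^{Hb})$ a code with
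$$k'=AD,\qquad k=(A+\lambda)D,\qquad\mu\le Hb.$$
With probability $1-o(1)$, this code has $n\ge D\log_2\Gamma'$ and is $(h,k,\lfloor\zeta B\rfloor,L)$-sound.

*Proof:*

**Step 1: constants.** Put
$$\omega=\frac1{\ln R}-\frac1{R-1}=\frac1{R-1}\int_0^1(R^x-1)\,dx,$$
so that $(1-\omega)\ln R=\ln G(R)$. Choose $\eta<1/5$, the reciprocal of an integer, with
$$(1-5\eta)(1-\omega-4\eta)(1-3\eta)\ln R\ge\ln\Gamma'.\tag{5}$$
Take $\theta$ from Lemma 4. Choose the number of layers $T$ so large that
$$\sqrt{\frac{\ln(T+1)}{2T}}\le\frac{\eta^3\theta}4,\qquad\frac1{T(R-1)}\sum_{t=1}^T(R^{t/T}-1)<\omega+\eta.\tag{6}$$

For an integer $U$ and $t=1,\dots,T$, set
$$a_t=\lceil U(R^{t/T}-1)\rceil,\qquad K_t=a_1+\dots+a_t+tU,$$
$$A=a_1+\dots+a_T,\qquad\lambda=\lceil A/(R-1)\rceil.$$
As $U\to\infty$, we have $K_t/U\to\sum_{i=1}^tR^{i/T}$ and $(K_t-a_t)/U\to\sum_{i=0}^{t-1}R^{i/T}$. The ratio of these limits is $R^{1/T}$. We can therefore fix $U$ such that, for all $t$,
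$$\frac{K_t+1}{K_t-a_t+1}\ge R^{(1-\eta)/T},\qquad\frac\lambda{TU}\le\omega+\eta.\tag{7}$$
Choose rationals $\kappa$ and $\rho$ with
$$R^{(1-3\eta)/T}\le2^\kappa\le R^{(1-2\eta)/T},\qquad1-\omega-4\eta\le\rho\le1-\omega-3\eta.$$

Let $\ell$ serve in Lemma 2 for all the pairs $(a_t,K_t)$. Put
$$\ell_0=\ell^T,\qquad\ell_1=2^{\ell_0/\eta},\qquad\ell_2=2^{\ell_1/\eta}.$$
Choose an integer $\nu$ with $\ell_2^2(1-\eta/2)^\nu\le\theta/4$, and put $L=\ell_2^\nu$. None of these constants depends on $h$ or $\zeta$.

Finally, choose a power of two $m$, and then a power of two $Q\ge m$ large enough for Lemma 4, with
$$T\nu/m\le\zeta/2,\qquad TLhm/Q\le\zeta/2,\qquad\theta Q\ge2.\tag{8}$$

**Step 2: construction.** Call the points of $\mathbb F_Q^2$ *positions*. Index the blocks by all $T$-tuples $j=(j_1,\dots,j_T)$ of positions, so that $B=Q^{2T}\ge1/\zeta$. For each position $p$ there are $g=TB/Q^2$ pairs $(j,t)$ with $j_t=p$. Put $\sigma=\kappa b$ and $s=\rho g\sigma$. Choose $b_0$ so that all dimensions are integers and $\log_2Q$ divides $s$.

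Arrange the positions arbitrarily in an array with $m$ columns. Draw two codes from Lemma 3, with rate $1-2\eta$, symbols in $\mathbb F_2^s$ and list parameter $\ell_1$. One has the length of a row and the other the length of a column. Let $\mathcal Y$ consist of the maps in Lemma 4 all of whose rows and columns lie in these codes. Adding codimensions gives
$$n:=\dim\mathcal Y\ge(1-5\eta)Q^2s.$$
By Gaussian elimination, parametrize $\mathcal Y$ as $y(x)$, $x\in\mathbb F_2^n$, so that each $x_i$ is one of the bits of a symbol $y_{p(i)}(x)$.

Encode each symbol $y_p(x)$ by a third map $\mathbb F_2^s\to(\mathbb F_2^\sigma)^g$ from Lemma 3, with rate $\rho$ and list parameter $\ell_0$. Label its $g$ *pieces* $u_{j,t}$ by the pairs $(j,t)$ with $j_t=p$. Draw $C_t$ from Lemma 2 with parameters $(a_t,K_t,\kappa)$, and set
$$E_j(x)=\sum_{t=1}^TC_t(u_{j,t}).$$

The pieces are linear in $x$, each block has weight $Ab$, and $\mu=T\kappa b$. The tables take time $2^{O(b)}$, with a constant in the exponent independent of $h$ and $\zeta$. The remaining work is polynomial in $b$. This fixes $H$. Since $Q^2s=\rho T\kappa D$, inequality (5) gives $n\ge D\log_2\Gamma'$.

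We have assumed that the $T+3$ random maps have the properties in Lemmas 2 and 3, which holds with probability $1-o(1)$.

To prove soundness, fix an unsatisfiable $\varphi$ and a vector $w$ with $|w|\le k$. A block with $|w^j|<Ab$ is a refutation by itself. So assume that $|w^j|=(A+\lambda_j)b$ with every $\lambda_j\ge0$. The mean of the $\lambda_j$ is at most $\lambda$.

**Step 3: lists for pieces.** Let $\tau(j)$ be the number of $t\in\{1,\dots,T\}$ with $tU<\lambda_j$. Then $\tau(j)\le\lambda_j/U$. Call the piece $(j,t)$ *visible* if $t>\tau(j)$.

Suppose that $E_j(x)\le w^j$ and $(j,t)$ is visible. Then
$$C_t(u_{j,t})\le w^j-\sum_{i>t}C_i(u_{j,i}),$$
and the right side has weight $(a_1+\dots+a_t+\lambda_j)b\le K_tb$. Given the higher pieces, there are at most $\ell$ choices for $u_{j,t}$. The higher pieces are visible too. By downward induction, each visible piece takes at most $\ell_0$ values over all $x$ with $E_j(x)\le w^j$.

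**Step 4: lists for positions.** Let $j$ be a uniformly random block and write $\tau=\tau(j)$. The fraction of the pieces of $p$ that are visible is
$$\phi(p)=\frac1T\sum_{t=1}^T\Pr\{\tau<t\mid j_t=p\}.$$
Its mean over $p$ is $\bar\phi=1-\mathbb E\tau/T\ge1-\omega-\eta$, by (7).

The coordinates $j_t$ are independent, so the mutual informations $\mathrm{MI}(\tau;j_t)$ sum to at most the entropy of $\tau$, which is at most $\ln(T+1)$. Pinsker's and Jensen's inequalities, with (6), give
$$\mathbb E_p|\phi(p)-\bar\phi|\le\frac1T\sum_{t=1}^T\sqrt{\mathrm{MI}(\tau;j_t)/2}\le\frac{\eta^3\theta}4.$$
Call $p$ *good* if $\phi(p)\ge\bar\phi-\eta$. By Markov's inequality, at most a fraction $\eta^2\theta/4$ of the positions are bad.

For a set $S$ of positions, say that $x$ *fits $S$* if it fits $w$ on every block that has a coordinate in $S$. A good position has $\phi(p)\ge\rho+\eta$. By Step 3 and Lemma 3(b), its symbol $y_p(x)$ takes at most $\ell_1$ values over all $x$ that fit $\{p\}$.

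**Step 5: anchors.** Call a row or column good if at most a fraction $\eta$ of its positions are bad. At most a fraction $\eta\theta/4$ of the rows are bad, and likewise for the columns.

The *candidates* of a good row or column are the restrictions of $y(x)$ to it, over all $x$ that fit it. By Lemma 3(b), there are at most $\ell_2$ of them.

By Lemma 3(a), two distinct candidates of a row differ in more than $\eta m$ columns, and hence in at least $\eta m/2$ good columns. Draw $\nu$ good columns independently and uniformly. They fail to separate the candidates of a given good row with probability at most $\ell_2^2(1-\eta/2)^\nu\le\theta/4$.

We can therefore fix at most $\nu$ good columns such that all but a fraction $\theta/2$ of the rows are good and have their candidates separated. Call these rows *resolved*. Let $S_0$ be the union of the fixed columns. For $x$ fitting $S_0$, call $y(x)|_{S_0}$ its *anchor*. There are at most $\ell_2^\nu=L$ anchors.

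Consider any position $p$, good or bad. The $Q+1$ lines through $p$ partition the other positions. So one of them has fewer than $\theta Q/2+1\le\theta Q$ points in unresolved rows, counting $p$. Let $S_p$ be the union of the resolved rows that meet this line. Then $|S_p|\le Qm$.

Suppose that $x$ and $x'$ both fit $S_0\cup S_p$ and have the same anchor. Then $y(x)$ and $y(x')$ agree on each of these resolved rows. They differ at fewer than $\theta Q$ points of the line, so Lemma 4 gives
$$y_p(x)=y_p(x').\tag{9}$$

**Step 6: the refutation.** For each anchor $\xi$, define an assignment $x^\xi$. Its bit $i$ is the value of $x_i$ shared by all $x$ that fit $S_0\cup S_{p(i)}$ and have anchor $\xi$. This is well defined by (9). If there is no such $x$, set the bit to $0$.

Since $\varphi$ is unsatisfiable, $x^\xi$ falsifies some clause $\psi_\xi$. Put
$$S=S_0\cup\bigcup_\xi\ \bigcup_{x_i\text{ occurs in }\psi_\xi}S_{p(i)}.$$
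Any $x$ that fits $S$ has some anchor $\xi$. It agrees with $x^\xi$ on the variables of $\psi_\xi$, and so it falsifies $\psi_\xi$. At most $L$ clauses are involved. By (8), the fraction of blocks with a coordinate in $S$ is at most
$$T|S|/Q^2\le T\nu/m+TLhm/Q\le\zeta.$$
The restriction of $w$ to these blocks is a refutation. ∎

### D. Proofs of the theorems

*Proof of Theorem 1:* Suppose that an algorithm decides (2) in time $O(\Gamma^d\Lambda^a)$, with $a\ge1$. Choose $\Gamma<\Gamma''<\Gamma'<G(R)$ and apply Proposition 2 to $\Gamma'$. With $r=\lfloor\zeta B\rfloor$ we have
$$b\le\zeta D,\qquad\mu r\le H\zeta D,\qquad\binom{k+rb}{rb}\le\Big[e\Big(1+\frac{A+\lambda}\zeta\Big)\Big]^{\zeta D}.$$
Also $n=O(D)$. For each fixed $h$, drawing the code and applying Lemma 1 thus take time $O(2^{\chi D})$. Here $\chi$ is independent of $h$ and tends to $0$ with $\zeta$. Fix $\zeta$ so that $\Gamma2^{a\chi}\le\Gamma''$.

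Given an $h$-CNF formula in $n_0$ variables, take the least admissible $b$ with $D\log_2\Gamma'\ge n_0$, and pad the formula with unused variables. Then $D=n_0/\log_2\Gamma'+O(1)$. Satisfiability is decided in time
$$O\big((\Gamma'')^D\big)=O\big(2^{n_0\ln\Gamma''/\ln\Gamma'}\big).$$
The error probability is at most $1/3+o(1)$, and repetition reduces it. The constant $\ln\Gamma''/\ln\Gamma'$ is below $1$ and independent of $h$, which contradicts SETH. ∎

*Proof of Theorem 2:* Choose $1<R<R_*$ with $\Gamma<G(R)$, and use the same construction. Since $(A+\lambda)/\lambda<R_*$, there is a rational $q>0$ with
$$1-e^{-qA}<\gamma-\epsilon,\qquad1-e^{-q(A+\lambda)}>\gamma.\tag{10}$$
Form $N=D^2$ independent constraints. Each contains all the inequalities (4), and contains each bound (3) independently with probability $q/D$.

A given set of $v$ bounds meets one such constraint with probability $1-(1-q/D)^v$. The violated bounds on a variable form an initial segment, so at most $(k+2)^D=e^{O(D\log D)}$ sets can occur as the set of bounds violated by a point. By Hoeffding's inequality, with probability $1-o(1)$ the fraction of constraints meeting each of these sets is within $D^{-1/4}$ of its expectation. Assume this, and let $D$ be large.

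If $\varphi$ is satisfiable, the point in Lemma 1 satisfies (4) and violates $AD$ bounds. By (10), it violates less than a fraction $\gamma-\epsilon$ of the constraints.

If $\varphi$ is unsatisfiable, a point with $\alpha_0>0$ violates either an inequality (4) or more than $(A+\lambda)D$ bounds. In both cases it violates more than a fraction $\gamma$ of the constraints.

The input has grown by at most a polynomial factor, so the time estimate of Theorem 1 applies. ∎

*Proof of Theorem 3:* Suppose that such an algorithm exists in every dimension. Fix $b\ge2$ with $(1-\eta)b/(b-1)\le1-\eta/2$. Given $h$, let $B$ be a large constant, and pad $n$ to a multiple of $B(b-1)$.

Split $x$ into $B$ equal parts. Read each part as $b-1$ integers in $[0,q)$, where $q=2^{n/(B(b-1))}$. Append the integer that brings their sum to $(b-1)q$. This defines a code, and we take $k=k'=B(b-1)q$.

Let $\varphi$ be unsatisfiable and $|w|\le k$. A block of $w$ that no $x$ fits is a refutation. If there is no such block, comparing weights gives $w=E(x)$ for some $x$. A clause falsified by $x$ involves at most $h$ parts. Any assignment that fits $w$ on the corresponding blocks agrees with $x$ on those parts. So the code is $(h,k,h,1)$-sound.

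Lemma 1 takes time $O(2^{C'hbn/B})$, with $C'$ absolute. In dimension $d=Bb+1$,
$$k^{(1-\eta)d}=O\big(2^{(1-\eta/2)n+n/B}\big).$$
For large $B$, the total time is $O(2^{(1-\eta/4)n})$. This holds for every $h$, which contradicts SETH. ∎

### E. Proof of Proposition 1

We use [22, Theorem 1], a version of the bound of [21] that allows degeneracy. Consider a scenario program with $m>d$ independent, identically distributed constraints, which always has a solution, with ties broken by a fixed order. The probability that the solution is determined by at most $d$ constraints and has violation probability above $u\in(0,1)$ is at most $\sum_{i=0}^d\binom miu^i(1-u)^{m-i}$.

Here $d$ constraints always suffice. This follows from Helly's theorem, because the program is feasible and the points of $X$ preferred to its solution form a convex set.

Put $\gamma=k/N$ and $\epsilon=(k-k')/N$. Let $\bar\alpha$ attain $J_{k'}$, and let $v\le\gamma-\epsilon$ be the fraction of constraints it violates. In one trial, draw $m$ constraints uniformly with replacement and solve the resulting program.

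With probability $(1-v)^m$, all of them hold at $\bar\alpha$, and the solution then costs at most $J_{k'}$. Condition on this event, and apply the quoted bound to the constraints that hold at $\bar\alpha$, with $u=\epsilon/(1-v)$. A solution violating at most a fraction $u$ of these violates at most $k$ constraints in all. So the trial succeeds with probability at least
$$(1-v)^m\binom m{d+1}u^{d+1}(1-u)^{m-d-1}\ \ge\ R^{-d-1}\binom m{d+1}\gamma^{d+1}(1-\gamma)^{m-d-1}.$$
Since $\lfloor(m+1)\gamma\rfloor=d+1$, the binomial term on the right is the largest of $m+1$ terms that sum to one. It is therefore at least $1/(m+1)$.

Repeat the trial the stated number of times, and return the cheapest solution that violates at most $k$ constraints. ∎

## REFERENCES

[1] M. C. Campi and S. Garatti, "Modulating robustness in robust control: making it easy through randomization," *46th IEEE CDC*, 2007.

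[2] M. C. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality," *J. Optim. Theory Appl.*, 148, 2011.

[3] J. Matoušek, "On geometric optimization with few violated constraints," *Discrete Comput. Geom.*, 14, 1995.

[4] S. Arora, L. Babai, J. Stern and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, 54, 1997.

[5] E. Amaldi and V. Kann, "On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems," *Theoret. Comput. Sci.*, 209, 1998.

[6] W. Xie and S. Ahmed, "Bicriteria approximation of chance-constrained covering problems," *Oper. Res.*, 68, 2020.

[7] P. Giannopoulos, C. Knauer and G. Rote, "The parameterized complexity of some geometric problems in unbounded dimension," *IWPEC*, 2009.

[8] B. C. Esmer, A. Kulik, D. Marx, D. Neuen and R. Sharma, "Faster exponential-time approximation algorithms using approximate monotone local search," arXiv:2206.13481, 2022.

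[9] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Comput. Syst. Sci.*, 62, 2001.

[10] A. Abboud, A. Rubinstein and R. Williams, "Distributed PCP theorems for hardness of approximation in P," *FOCS*, 2017.

[11] Karthik C. S., B. Laekhanukit and P. Manurangsi, "On the parameterized complexity of approximating dominating set," *J. ACM*, 66, 2019.

[12] T. M. Cover, "Broadcast channels," *IEEE Trans. Inform. Theory*, 18, 1972.

[13] V. V. Zyablov and M. S. Pinsker, "List concatenated decoding," *Probl. Inform. Transm.*, 17, 1981.

[14] N. Alon, J. Edmonds and M. Luby, "Linear time erasure codes with nearly optimal recovery," *FOCS*, 1995.

[15] A. Guo, S. Kopparty and M. Sudan, "New affine-invariant codes from lifting," *ITCS*, 2013.

[16] P. Gopalan, V. Guruswami and P. Raghavendra, "List decoding tensor products and interleaved codes," *SIAM J. Comput.*, 40, 2011.

[17] B. Hemenway, N. Ron-Zewi and M. Wootters, "Local list recovery of high-rate tensor codes and applications," *FOCS*, 2017.

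[18] M. A. Fischler and R. C. Bolles, "Random sample consensus," *Commun. ACM*, 24, 1981.

[19] P. Berman and M. Karpinski, "Approximating minimum unsatisfiability of linear equations," *SODA*, 2002.

[20] M. Cannon, "Chance-constrained optimization with tight confidence bounds," arXiv:1711.03747, 2017.

[21] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, 19, 2008.

[22] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.
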